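# Below e/(e−1) in Linear Time: A Deterministic Approximation for the Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic combinatorial algorithm that approximates the maximum Generalized Assignment Problem (GAP) within $1.57<\frac{e}{e-1}$. For $N$ items and $M$ bins it performs $O(M\cdot N)$ unit-cost operations, which is linear in the size of the input. Earlier algorithms of nearly linear running time stop at $\frac{e}{e-1}+\epsilon$, and the known algorithm that passes this threshold uses the ellipsoid method. More generally, every deterministic $\alpha$-approximation for the knapsack problem with running time $O(f(N))$ yields a deterministic $1.569\alpha$-approximation for GAP with running time $O(M\cdot f(N)+M\cdot N)$. This is the running time of the $(1+\alpha)$-approximation of Cohen, Katzir and Raz, although our hidden constant is much larger.

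**Keywords:** Generalized Assignment Problem, linear time, configuration LP, approximation algorithms.

## 1 Introduction

The maximum Generalized Assignment Problem is defined as follows.

**Instance:** Bins $C_1,\dots,C_M$ with capacities $c(1),\dots,c(M)$, and $N$ items. In bin $C_j$, item $i$ has size $s(i,j)\ge0$ and profit $p(i,j)\ge0$.

**Objective:** Assign each item to at most one bin, without exceeding any capacity, so as to maximize the total profit.

We write OPT for the optimal profit. An $r$-approximation earns at least $\mathrm{OPT}/r$. Running times count arithmetic operations, comparisons and memory accesses at unit cost.

The rounding method of Shmoys and Tardos [12] gives a 2-approximation, as observed in [3]. Fleischer et al. [8] obtained $\frac e{e-1}\approx1.582$ by rounding the configuration LP. Feige and Vondrák [5] showed that a fraction $1-\frac1e+\delta$ of the optimum can be reached for a very small constant $\delta>0$; the bound quoted in [9] is $\delta\ge10^{-120}$. Both of these algorithms solve the LP by the ellipsoid method. Ratios below $11/10$ are NP-hard to achieve [2], and so are ratios below $145/129$ under the Unique Games Conjecture [13].

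A second line of work seeks fast algorithms that use an $\alpha$-approximation $A$ for a single bin, with running time $O(f(N))$. Cohen, Katzir and Raz [4] gave a deterministic $(1+\alpha)$-approximation that runs in $O(M\cdot f(N)+M\cdot N)$ time. Călinescu et al. [1] improved the ratio to $1/(1-e^{-1/\alpha})+\epsilon$ in randomized polynomial time. Ganz Rozenman et al. [9] recently reached the same ratio with a fast randomized algorithm. For GAP they obtain $\frac e{e-1}+\epsilon$ in time $\tilde O(M(N/\epsilon+1/\epsilon^2))$. All of these algorithms work for arbitrary downward-closed constraints on the bins, a setting in which $\frac e{e-1}$ is a hardness threshold [8].

We show that for GAP this threshold can be passed deterministically within the time bound of [4]. If $A$ is deterministic, our algorithm is a deterministic $1.569\alpha$-approximation that runs in $O(M\cdot f(N)+M\cdot N)$ time. With the knapsack FPTAS of [10], it is a $1.57$-approximation that runs in $O(M\cdot N)$ time. To the best of our knowledge, no ratio below $\frac e{e-1}$ was known in nearly linear time, even with randomization. The constant in the running time is large, so the result is not meant to replace [4] in practice.

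The algorithm first approximates the configuration LP with a number of calls to $A$ per bin that does not depend on $M$, $N$ or the profits. This step is a multi-pass extension of [4], with exponential weights in the spirit of [6, 11]. In the resulting solution each item is used by a constant number of bins, which lets us round it in $O(M+N)$ time. The plan of the rounding comes from [5]: independent rounding is better than its worst case on items that are concentrated on few bins, and several samples per bin can be repacked when the items are spread out. Our repacking builds on the slots of [12] and the shifting of sorted items in [7].

Section 2 describes the algorithm in randomized form and bounds its profit. Section 3 makes it deterministic and linear-time. Section 4 gives extensions, including one that improves on $1+\alpha$ for every $\alpha$.

## 2 The new algorithm

We begin with a rounding tool, which is a half-integral case of the technique of [12].

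A set of items is *feasible* for a bin if it fits in that bin. A *slot* contains one or two items, and its size is the largest size among them. Every slot issues two *tickets*. A *single slot* gives both tickets to its one item, and a *shared slot* gives one ticket to each of its two items. The second item of a shared slot may be a dummy of size and profit zero. A *pattern* for $C_j$ is a collection of disjoint slots of total size at most $c(j)$.

Suppose that a pattern has been chosen for every bin. A ticket that item $i$ receives from $C_j$ is worth $p(i,j)$. The *score* of $i$ is the average worth of its two best tickets, where a missing ticket is worth zero. If $t_i(\tau)$ is the number of its tickets worth more than $\tau$, the score of $i$ equals

$$\int_0^\infty\min\{1,\,t_i(\tau)/2\}\,d\tau. \tag{1}$$

**Lemma 2.1.** *Given a pattern for every bin, a feasible assignment whose profit is at least the total score can be found in time linear in $N$ and the number of slots.*

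*Proof:* For each of the two best tickets of an item, draw an edge from the item to the slot that issued it. The resulting bipartite multigraph has maximum degree two, so it consists of paths and even cycles. Coloring the edges alternately splits it into two matchings. A matching takes at most one item from each slot, so it is a feasible assignment. The average profit of the two matchings is the total score. ■

An *$L$-fold assignment* gives every bin a list of $L$ feasible sets, such that each item occurs in at most $L$ of the $M\cdot L$ sets. Let $x_{ij}$ be the fraction of the sets of $C_j$ that contain $i$. Then $\sum_jx_{ij}\le1$, and the *value* of the $L$-fold assignment is $\sum_{i,j}p(i,j)x_{ij}$. In other words, it is a solution of the configuration LP whose variables are multiples of $1/L$.

Let $1/\epsilon\ge6$ be an integer, and set

$$D=\left\lceil\tfrac1\epsilon\ln\tfrac1\epsilon\right\rceil,\qquad T=D/\epsilon,\qquad L=T+D,\qquad h(r)=\begin{cases}1&r\le0,\\(1-\epsilon)^r&0<r<D,\\0&r\ge D.\end{cases}$$

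Our first algorithm makes $T$ passes over the bins. Whenever $C_j$ selects item $i$, it creates a *copy* of $i$ worth $p(i,j)$. If the current copies of $i$ are worth $q_{i,1}\ge q_{i,2}\ge\cdots$, the potential used in pass $t$ is

$$\Phi_t=\sum_i\sum_{r\ge1}h(r-t)\,q_{i,r}.$$

**Algorithm 1.** *Initially there are no copies.*

1. *For $t=1,\dots,T$, and for $j=1,\dots,M$:*
   - *For each item $i$, let $w(i)$ be the increase in $\Phi_t$ that a new copy of $i$ worth $p(i,j)$ would cause.*
   - *Run $A$ on $C_j$ with profits $w$. Append the returned set to the list of $C_j$, and create a copy of each of its items.*
2. *Keep the $L$ best copies of each item, and delete its other copies from their sets. Append $D$ empty sets to every list.* ■

**Claim 2.1.** *If $A$ is an $\alpha$-approximation for the knapsack problem, then Algorithm 1 returns an $L$-fold assignment of value at least $(1-3\epsilon)\mathrm{OPT}/\alpha$.*

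*Proof:* Step 2 ensures that the output is an $L$-fold assignment. Let $p_i^*$ be the profit of item $i$ in a fixed optimal assignment, or zero if $i$ is unassigned there.

Consider pass $t$. Let $n=n_i(\tau)$ and $n'=n_i'(\tau)$ be the numbers of copies of $i$ worth more than $\tau$ before and after this pass. Before the pass,

$$\Phi_t=\sum_i\int_0^\infty\sum_{r=1}^{n}h(r-t)\,d\tau.$$

The potential grows in two ways. Replacing $\Phi_{t-1}$ by $\Phi_t$ adds an amount $\Delta$, and the new copies add an amount $\Gamma$. By telescoping and $h(1-t)=1$,

$$\Delta=\sum_i\int_0^\infty\bigl(1-h(n+1-t)\bigr)\,d\tau,\qquad \Gamma=\sum_i\int_0^\infty\sum_{r=n+1}^{n'}h(r-t)\,d\tau.$$

Since $h$ is non-increasing, when $C_j$ is processed we have $w(i)\ge\int_0^{p(i,j)}h(n'+1-t)\,d\tau$. The set that $C_j$ holds in the optimal assignment is a feasible solution for this call to $A$. Summing over the bins gives

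$$\alpha\Gamma\ge\sum_i\int_0^{p_i^*}h(n'+1-t)\,d\tau. \tag{2}$$

For $r\ne D-1$ we have $h(r)-h(r+1)\le\epsilon h(r)$. For $r=D-1$ the left side exceeds the right side by $(1-\epsilon)^D\le\epsilon$. Therefore

$$h(n+1-t)-h(n'+1-t)\le\epsilon+\epsilon\sum_{r=n+1}^{n'}h(r-t). \tag{3}$$

Now integrate the identity

$$1=\bigl(1-h(n+1-t)\bigr)+\bigl(h(n+1-t)-h(n'+1-t)\bigr)+h(n'+1-t)$$

over $0\le\tau\le p_i^*$, and sum over $i$. By (2) and (3),

$$\mathrm{OPT}\le\Delta+\epsilon\,\mathrm{OPT}+\epsilon\Gamma+\alpha\Gamma.$$

Hence every pass raises the potential by $\Delta+\Gamma\ge\frac{1-\epsilon}{\alpha+\epsilon}\mathrm{OPT}$.

The final potential is at most the total worth of the kept copies, because $h\le1$ and $h(r-T)=0$ for $r\ge L$. The value of the output is therefore at least

$$\frac TL\cdot\frac{1-\epsilon}{\alpha+\epsilon}\,\mathrm{OPT}\ge\frac{1-\epsilon}{(1+\epsilon)^2}\cdot\frac{\mathrm{OPT}}{\alpha}\ge(1-3\epsilon)\frac{\mathrm{OPT}}\alpha.\qquad■$$

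The next procedure turns $K$ feasible sets into $K+2$ patterns. An item is *rare* if it occurs in exactly one of the $K$ sets.

**Algorithm 2.** *The input is a sequence $X_1,\dots,X_K$ of feasible sets for one bin.*

1. *Let $z_1,\dots,z_n$ be the rare items in non-increasing order of size, with a dummy appended if necessary to make $n$ even. For $1\le k\le n/2$, let $P_k$ be the shared slot $\{z_{2k-1},z_{2k}\}$.*
2. *Form $Y_1,\dots,Y_K$ from $X_1,\dots,X_K$ as follows. Put each occurrence of a non-rare item in a single slot. Replace $z_{2k-1}$ by $P_k$ for every $k$, replace $z_{2k-2}$ by $P_k$ for every $k\ge2$, and delete $z_n$. Let $Y_{K+1}=\{P_1\}$, or $Y_{K+1}=\emptyset$ if $n=0$.*
3. *Let $Q_r$ be the set of shared slots that occur twice in $Y_r$, and let $d_r$ be its total size, counting each slot once. Renumber $Y_1,\dots,Y_{K+1}$ so that $d_1\ge\cdots\ge d_{K+1}$, and let $Y_0=\emptyset$.*
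4. *For every $r\ge1$, move one occurrence of each slot of $Q_r$ from $Y_r$ to $Y_{r-1}$. Return $Y_0,\dots,Y_{K+1}$.* ■

Figure 1 shows a run with $K=3$ and capacity 12. The rare items $z_1,\dots,z_6$ have sizes $9,5,4,3,2,1$, and item $u$ has size 3. The rows appear in the order fixed by Step 3.

| | Input set | After Step 2 | $d_r$ | Output |
|---|---|---|---|---|
| $Y_0$ | | | | $P_2$ |
| $Y_1$ | $z_2,z_3$ | $P_2,P_2$ | 4 | $P_2,P_3$ |
| $Y_2$ | $z_4,z_5,z_6,u$ | $P_3,P_3,\{u\}$ | 2 | $P_3,\{u\}$ |
| $Y_3$ | $z_1,u$ | $P_1,\{u\}$ | 0 | $P_1,\{u\}$ |
| $Y_4$ | | $P_1$ | 0 | $P_1$ |

Figure 1: Algorithm 2 on three sets

**Claim 2.2.** *Algorithm 2 returns $K+2$ patterns. A rare item receives one ticket in each of exactly two of them. An item that occurs in $k\ge2$ input sets receives two tickets in each of exactly $k$ of them.*

*Proof:* The size of $P_k$ is that of $z_{2k-1}$, which is at most that of $z_{2k-2}$. Thus no replacement in Step 2 increases a size. Also, $Y_{K+1}$ fits because $z_1$ does. After Step 2, every $P_k$ occurs exactly twice in total.

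In Step 4, $Y_r$ with $r\ge1$ loses size $d_r$ and gains size $d_{r+1}\le d_r$, where $d_{K+2}=0$. The collection $Y_0$ receives part of $Y_1$. So all the collections still fit in the bin. The two occurrences of each $P_k$ now lie in different collections, and the single slots have not moved. ■

**Algorithm 3.** *The input is an $L$-fold assignment. In each of the following two roundings, all draws are uniform and independent.*

- *Plain rounding: every bin draws one set from its list, and puts each item of this set in a single slot.*
- *Shared rounding: every bin draws $K=20$ sets from its list with replacement, applies Algorithm 2, and draws one of the 22 patterns.* ■

The analysis rests on an inequality in one variable. Let

$$\rho=\tfrac{51}{80}=0.6375,\qquad\kappa=\tfrac{20}{22},\qquad b=\ln\tfrac32-\tfrac13=0.0721\ldots,$$

$$F(x)=e^{-1-x/2},\qquad G(x)=\exp\left(b-\kappa-\tfrac\kappa3(1-x)^{19}-\tfrac x3\right).$$

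**Lemma 2.2.** *For $0\le x\le1$ we have $\frac67F(x)+\frac17G(x)\le1-\rho$.*

*Proof:* We must show that $6F+G\le2.5375$. Write $G=e^g$ and $a=\frac{19\kappa}3(1-x)^{18}$. On $[0,0.09]$ we have $1<a<6$, $g'=a-\frac13$ and $g''\le-18a$. Thus $(g')^2+g''<0$, so $G$ is concave there and lies below its tangent $H$ at $x=0.03$.

From $0.97^{19}=0.56061\ldots$ we get $G(0.03)=0.36173\ldots$ and $G'(0.03)=1.083\ldots$. Hence $H(0)<0.3294$ and $H(0.09)<0.4272$. The function $6F+H$ is convex, so on $[0,0.09]$ it suffices to check the endpoints:

$$6F(0)+H(0)<6\cdot0.3679+0.3294=2.5368,$$

$$6F(0.09)+H(0.09)<6\cdot0.3517+0.4272=2.5374.$$

For $x\ge0.09$ we have $F(x)<0.3517$ and $G(x)\le e^{b-\kappa-0.03}<0.4272$, so the second bound applies again. ■

**Claim 2.3.** *Let $V$ be the value of an $L$-fold assignment, and let $E_1$ and $E_2$ be the expected total scores of its plain and shared roundings. Then $\frac67E_1+\frac17E_2\ge\rho V$.*

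*Proof:* Fix an item $i$ and a threshold $\tau$. Write $x_j=x_{ij}$. All sums and products below range over the bins with $p(i,j)>\tau$. Let $m=\sum_jx_j\le1$, and let $\lambda_1$ and $\lambda_2$ be the expectations of $1-\min\{1,t_i(\tau)/2\}$ in the two roundings. We prove that

$$\tfrac67\lambda_1+\tfrac17\lambda_2\le1-\rho m. \tag{4}$$

Integrating $m$ over $\tau$ and summing over $i$ gives $V$, so (1) and (4) imply the claim.

In the plain rounding, $\lambda_1=\prod_j(1-x_j)$. For the shared rounding, put $\sigma_j=(1-x_j)^{19}$. The number of sets drawn by $C_j$ that contain $i$ has mean $20x_j$, and it equals one with probability $20x_j\sigma_j$. By Claim 2.2, $C_j$ gives $i$ one ticket with probability $2\kappa x_j\sigma_j$, and two tickets with probability $\kappa x_j(1-\sigma_j)$. Define

$$u_j=\kappa x_j(1+\sigma_j),\qquad v_j=\frac{\kappa x_j\sigma_j}{1-u_j}.$$

Since $\sigma_j\le1-x_j$, we have $u_j\le\kappa x_j(2-x_j)$. Hence $u_j<1$ and $1-u_j\ge(1-x_j)^2$. The bins are independent, so

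$$\lambda_2=\Pr[t_i(\tau)=0]+\tfrac12\Pr[t_i(\tau)=1]=\Bigl(1+\sum_jv_j\Bigr)\prod_j(1-u_j). \tag{5}$$

Suppose first that $m\le\frac12$. Let $y_j$ be half the number of tickets that $C_j$ gives $i$. In both roundings, $y_j\in[0,1]$ has mean at least $\kappa x_j$. Since $1-\min\{1,\sum_jy_j\}\le\prod_j(1-y_j)$, both $\lambda_1$ and $\lambda_2$ are at most

$$e^{-\kappa m}\le1-\kappa m+\tfrac12(\kappa m)^2\le1-\tfrac34\kappa m\le1-\rho m.$$

Now suppose that $m\ge\frac12$. We bound the contribution of one bin to (5), omitting the index $j$. By $1-u\ge(1-x)^2$ and the weighted AM-GM inequality,

$$\frac\sigma{1-u}\le(1-x)^{17}\le\frac{17\sigma+2}{19}.$$

We also have $v=\kappa x\sigma+\kappa xu\cdot\frac\sigma{1-u}$ and $\ln(1-u)\le-u-u^2/2$. Together these give

$$\begin{aligned}\ln(1-u)+\tfrac23v&\le-\kappa x\left(1+\tfrac\sigma3\right)-\kappa^2x^2\,\frac{(1+\sigma)(49-11\sigma)}{114}\\&\le-\kappa x\left(1+\tfrac\sigma3\right)-\frac{x^2}3\;=\;x\bigl(\ln G(x)-b\bigr).\end{aligned}$$

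The second inequality uses $(1+\sigma)(49-11\sigma)\ge49$ and $49\kappa^2/114>1/3$.

The tangent of $\ln(1+z)$ at $z=\frac12$ gives $\ln(1+z)\le b+\frac23z$. We apply this in (5) with $z=\sum_jv_j$. For $\lambda_1$ we use $1-x\le e^{-x-x^2/2}$. The results are

$$\lambda_1\le\prod_jF(x_j)^{x_j},\qquad\lambda_2\le e^{b(1-m)}\prod_jG(x_j)^{x_j}.$$

Let $\bar F$ and $\bar G$ be the averages of $F(x_j)$ and $G(x_j)$ with weights $x_j/m$. By the AM-GM inequality, the concavity of $z\mapsto z^m$, and Lemma 2.2,

$$\tfrac67\lambda_1+\tfrac17\lambda_2\le e^{b(1-m)}\left(\tfrac67\bar F^m+\tfrac17\bar G^m\right)\le e^{b(1-m)}(1-\rho)^m.$$

The last expression is convex in $m$. At $m=1$ it equals $1-\rho$, and at $m=\frac12$ it is less than $0.63<1-\rho/2$. It is therefore at most $1-\rho m$ on $[\frac12,1]$, which proves (4). ■

## 3 Implementation Notes

In Algorithm 1, a copy outside the best $L$ of its item has coefficient zero in every later potential, so it can be deleted at once. Each item then stores a sorted list of at most $L$ copies, and computing $w(i)$ or inserting a copy takes $O(L)$ time. The algorithm makes $T\cdot M$ calls to $A$ and spends $O(T\cdot L\cdot M\cdot N)$ further time. Its output contains at most $L\cdot N$ occurrences of items.

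Two obstacles remain: Algorithm 2 sorts items, and Algorithm 3 is randomized. We remove the sorting by giving up a little profit.

**Lemma 3.1.** *Let $X$ be a feasible set for a bin, with profit $p(X)$. In $O(1+|X|/\epsilon)$ time we can find a subset $X'\subseteq X$ of profit at least $(1-2\epsilon)p(X)$, together with new sizes for its items, such that no size decreases, $X'$ is feasible under the new sizes, and $X'$ is sorted by new size.*

*Proof:* Call the $1/\epsilon$ most profitable items of $X$ *major*, or all of them if there are fewer. They are found by linear-time selection and keep their sizes. The other items are *minor*, and each has profit at most $\epsilon p(X)$. Suppose there are $n$ minor items, of total size $W$. If $W=0$, they are already sorted.

Otherwise, consider the minor items of positive size in non-decreasing order of profit per unit size. Delete the shortest prefix whose size is at least $\epsilon W$. Weighted selection finds this prefix in $O(n)$ time without sorting. Apart from its last item, the prefix has size less than $\epsilon W$ and consists of the least dense items, so its profit is at most $\epsilon p(X)$. The total loss is thus at most $2\epsilon p(X)$.

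Round the size of each remaining minor item up to a multiple of $\epsilon W/n$. This adds at most $\epsilon W$, so feasibility is preserved. The multipliers are integers whose sum is at most $n/\epsilon$. They can therefore be computed by repeated addition, and bucket sorted, in $O(n/\epsilon)$ time.

In both cases we finish by inserting the major items into the sorted list one at a time. ■

We apply Lemma 3.1 once to every set of the $L$-fold assignment, in total time $O(L\cdot M+L\cdot N/\epsilon)$. The result is again an $L$-fold assignment. An item may now have different sizes in different sets of the same bin. Claim 2.2 is unaffected, because a rare item has only one occurrence and the other items never move. A pattern that fits under the new sizes also fits under the true ones. Step 1 of Algorithm 2 becomes a merge of 20 sorted lists, so that algorithm runs in linear time.

**Lemma 3.2.** *Suppose that the sets of an $L$-fold assignment are sorted as above. For either rounding of Algorithm 3, an outcome whose total score is at least the expected total score can be found deterministically in $O(L\cdot M+L^3\cdot N)$ time.*

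*Proof:* We use the method of conditional expectations. Process the bins one at a time, and fix the draws of each bin one at a time. For each draw, choose the outcome that maximizes the conditional expected total score. This expectation never decreases. At most $20L+22$ candidates are examined per bin.

Under this conditioning the bins remain independent. If $k$ of the set draws of $C_j$ are still open, the number of drawn sets containing $i$ is a known integer plus a binomial variable with parameters $k$ and $x_{ij}$. By Claim 2.2, this determines in constant time the distribution of the number of tickets that $C_j$ gives $i$ in the shared rounding. Algorithm 2 itself is run only once per bin, after all 20 sets are fixed. In the plain rounding the distribution is immediate.

An item occurs in the lists of at most $L$ bins, which we sort once by profit. Scanning them in this order, we maintain the probabilities of having seen no ticket and exactly one ticket. By (1), this gives the item's conditional expected score in $O(L)$ time.

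Let $n_j$ be the number of items in the list of $C_j$. A draw of $C_j$ affects only these items, so the bin takes $O(L+L^2n_j)$ time. Finally, $\sum_jn_j\le L\cdot N$. ■

**Algorithm 4 (The complete algorithm).**

1. *Run Algorithm 1.*
2. *Apply Lemma 3.1 to each of the returned sets.*
3. *Apply Lemma 3.2 to both roundings, and keep the outcome with the larger total score.*
4. *Return the assignment given by Lemma 2.1.* ■

**Theorem 3.1.** *Let $A$ be a deterministic $\alpha$-approximation for the knapsack problem with running time $O(f(N))$. With $\epsilon=1/25000$, Algorithm 4 is a deterministic $1.569\alpha$-approximation for GAP. It makes $O(M)$ calls to $A$ and runs in $O(M\cdot f(N)+M\cdot N)$ unit-cost operations. In particular, GAP has a deterministic $1.57$-approximation that runs in $O(M\cdot N)$ unit-cost operations.*

*Proof:* By Claim 2.1 and Lemma 3.1, the $L$-fold assignment after Step 2 has value $V\ge(1-5\epsilon)\mathrm{OPT}/\alpha$. By Claim 2.3, one of its two roundings has expected total score at least $\rho V$. By Lemmas 3.2 and 2.1, the returned assignment is feasible and earns at least this much. The approximation ratio is therefore at most

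$$\frac{80}{51}\cdot\frac{\alpha}{0.9998}<1.569\alpha.$$

Since $T$ and $L$ are absolute constants, Step 1 takes $O(M\cdot f(N)+M\cdot N)$ time and the other steps take $O(M+N)$ time.

For the last statement, let $A$ be Lawler's algorithm [10], a deterministic $(1+\delta)$-approximation with running time $O(N\log\frac1\delta+\delta^{-4})$. With $\delta=0.0006$ we have $f(N)=O(N)$ and $1.569\alpha<1.57$. ■

We have not tried to optimize the constants. The number of passes is $O(\epsilon^{-2}\log\frac1\epsilon)$, which is in the billions for the value of $\epsilon$ above.

## 4 Conclusions and Extensions

We have shown that a ratio below $\frac e{e-1}$ for GAP needs neither the ellipsoid method nor randomization, and can be reached in linear time. The input is read one bin at a time in a constant number of passes. Only $O(M+N)$ numbers are stored besides the work space of $A$.

The ratio $1.569\alpha$ improves on $1+\alpha$ for $\alpha\le1.75$. For weaker single-bin algorithms we can change the potential. The next claim also covers the Separable Assignment Problem (SAP) [8], in which each bin has an arbitrary downward-closed family of feasible sets. Its proof is a deterministic discretization of the continuous greedy method of [1].

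**Claim 4.1.** *Let $A$ be a deterministic $\alpha$-approximation for a single bin of SAP, with running time $O(f(N))$. For every fixed integer $T\ge2$, an assignment of profit at least*

$$\left(1-\tfrac1T\right)\left(1-\left(1+\tfrac1{\alpha T}\right)^{-T}\right)\mathrm{OPT}$$

*can be found deterministically in $O(M\cdot f(N)+M\cdot N)$ time.*

*Proof:* Let $D=\lceil T\ln T\rceil$. Run the $T$ passes of Algorithm 1, keeping the $D$ best copies of each item, and use in every pass the potential

$$\Psi=\sum_i\int_0^\infty\left(1-(1-1/T)^{n_i(\tau)}\right)d\tau.$$

Here $n_i(\tau)\le D$ counts the kept copies of $i$ worth more than $\tau$. A new copy worth more than $\tau$ raises the integrand by $\frac1T(1-1/T)^{n_i(\tau)}$, unless $n_i(\tau)=D$. In that case $(1-1/T)^{n_i(\tau)}\le1/T$. So the increase is always at least $\frac1T\bigl((1-1/T)^{n_i(\tau)}-1/T\bigr)$.

Let $\Psi_t$ be the potential after pass $t$. The argument for (2) gives

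$$\alpha T(\Psi_t-\Psi_{t-1})\ge(1-1/T)\,\mathrm{OPT}-\Psi_t.$$

Hence each pass divides the gap $(1-1/T)\mathrm{OPT}-\Psi$ by at least $1+\frac1{\alpha T}$, as long as the gap is positive. It follows that $\Psi_T$ is at least the stated profit.

Now let every bin draw one of its $T$ sets. Since $1-k/T\le(1-1/T)^k$ for every integer $k\ge0$, this plain rounding has expected total score at least $\Psi_T$. Each item occurs in at most $D$ sets, so the procedure of Lemma 3.2 derandomizes the draws in $O(M+N)$ time. Giving each item to the most profitable bin that drew it earns the total score. The assignment is feasible because the families are downward closed. ■

As $T$ grows, this ratio tends to $1/(1-e^{-1/\alpha})$, which is less than $1+\alpha$ for every $\alpha\ge1$. Thus the ratio obtained with randomization in [1, 9] can also be obtained deterministically within the time bound of [4].

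## References

[1] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

[2] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.*, 39(6):2189–2211, 2010.

[3] C. Chekuri and S. Khanna. A PTAS for the multiple knapsack problem. In *SODA'00*, pages 213–222, 2000.

[4] R. Cohen, L. Katzir, and D. Raz. An efficient approximation for the Generalized Assignment Problem. *Inf. Process. Lett.*, 100:162–166, 2006.

[5] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of 1−1/e. In *FOCS'06*, pages 667–676, 2006.

[6] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE'09*, pages 374–385, 2009.

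[7] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1(4):349–355, 1981.

[8] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.*, 36(3):416–431, 2011.

[9] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[10] E. L. Lawler. Fast approximation algorithms for knapsack problems. *Math. Oper. Res.*, 4(4):339–356, 1979.

[11] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20(2):257–301, 1995.

[12] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62(3):461–474, 1993.

[13] V. Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.
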